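# Incomplete Cholesky preconditioners for elliptic and poroelasticity problems: nearly linear cost in two and three dimensions and lower bounds for all orderings

Claude

*Autonomous unpublished manuscript*

## Abstract

Incomplete Cholesky factorization with a drop tolerance is widely used for the elliptic blocks of poroelasticity preconditioners, but it ordinarily deteriorates under mesh refinement. We show that the ordering and the tolerance alone can prevent this. For symmetric discretizations of second-order uniformly elliptic Dirichlet problems on quasi-uniform meshes, including systems, we give an explicit ordering of the $n$ unknowns for which the unmodified threshold algorithm does not break down and yields a spectrally equivalent preconditioner. In exact arithmetic its fill and work are $O(n\,\mathrm{polylog}\,n)$, with tolerance $n^{-C}$ in three dimensions and $\exp(-C\log^5 n)$ in two.

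For the finite difference Laplacian on an $N^d$ grid, $d\ge3$, we prove lower bounds for every ordering and every dropping rule. They match the upper bounds up to logarithms: a bounded condition number costs fill $N^{\max\{d,2d-4\}}$ and work $N^{3d-6}$. Thus three is the last dimension in which the work can be nearly linear.

As an application, both elliptic blocks of the three-field weak Galerkin preconditioner of Huang and Wang can be replaced by incomplete factorizations. The convergence factor of unrestarted GMRES in an energy norm remains independent of the mesh size, time step, and locking parameters.

## 1 Introduction

The motivation for this work is the Biot system

$$
-\nabla\cdot\big(2\mu\varepsilon(\mathbf u)+\lambda(\nabla\cdot\mathbf u)\mathbf I\big)+\alpha\nabla p=\mathbf f,\qquad
\partial_t(\alpha\nabla\cdot\mathbf u+c_0p)-\nabla\cdot(\kappa\nabla p)=s
\tag{1.1}
$$

with Dirichlet conditions and constants $\mu,\alpha,\kappa>0$ and $\lambda,c_0\ge0$. Huang and Wang [10] discretize (1.1) by weak Galerkin (WG) elements and the implicit Euler scheme. Their three-field preconditioner has two elliptic blocks, a vector Laplacian and a reaction–diffusion matrix. They factorize the second incompletely but invert the first exactly, because incomplete Cholesky factorization of the leading block performs poorly on fine meshes. They leave open how to replace that block, and why the iteration count grows slowly when only the second block is incomplete.

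Behind these questions lies a more basic one, which concerns the method of Meijerink and van der Vorst [16] itself. If the ordering and the discarded entries may be chosen freely, what does a mesh-independent incomplete Cholesky preconditioner cost?

Earlier progress has mostly come from changing the algorithm. Gustafsson [8] added discarded entries to the diagonal and reduced the condition number from $O(h^{-2})$ to $O(h^{-1})$. Notay and Ould Amar [17] combined this with a repeated red–black ordering and obtained $O(n^{0.153})$ in two dimensions. Van der Ploeg et al. [18] observed nearly grid-independent convergence with nested grids, diagonal modification, and level-dependent tolerances. For diagonally dominant matrices, Lee et al. [14] and Kyng and Sachdeva [12] obtained nearly linear cost by sampling and reweighting the fill.

The closest work is that of Schäfer, Sullivan, and Owhadi [22], who proved nearly linear cost for multiscale orderings. Their theory uses point values when the order of the operator exceeds $d$, and otherwise a multiresolution basis of local averages. Their stability proof uses a prescribed pattern and a supernodal multicolor ordering. It does not cover second-order problems in the nodal basis with $d\ge2$, which Chen et al. [3] studied experimentally.

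In this work we keep the nodal basis and the plain threshold algorithm, and we determine the cost up to logarithms. The table gives the orders for the Laplacian on an $N^d$ grid, $n=N^d$, with logarithms omitted. The incomplete factor is required to give a bounded condition number.

| | $d=2$ | $d=3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|---|
| Nested dissection [7], fill | $n$ | $n^{4/3}$ | $n^{3/2}$ | $N^{2d-2}$ |
| Nested dissection, work | $n^{3/2}$ | $n^2$ | $n^{9/4}$ | $N^{3d-3}$ |
| Best incomplete factor, fill | $n$ | $n$ | $n$ | $N^{2d-4}$ |
| Best incomplete factor, work | $n$ | $n$ | $n^{3/2}$ | $N^{3d-6}$ |

The upper bounds (Theorem 3.1) hold for a class of elliptic matrices with no sign conditions. The lower bounds (Theorem 4.1) hold for the finite difference matrix with any ordering and any dropping rule. They are counterparts for incomplete elimination of the bounds of Hoffman et al. [9] for exact elimination. Nearly linear solvers such as multigrid are of course known; the new statements concern incomplete Cholesky factorization.

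As in [22], we eliminate from fine to coarse, so that the remaining unknowns act as Dirichlet points. For $d\ge3$, points with spacing $s$ screen only at distance $s^{d/2}$. This length is familiar from perforated domains [19]; see also [4] for localization with subsampled data. It is much larger than $s$, but the resulting work per level is $ns^{d(d-3)}$, which is at most $n$ when $d=3$. The main difficulty is stability: a discarded entry can change later entries by more than the tolerance, and so might create further fill far away.

Section 2 defines the matrices, the algorithm, and the ordering. Sections 3 and 4 contain the upper and lower bounds. Section 5 returns to (1.1), and Section 6 gives conclusions. Standard lattice estimates are collected in Appendix A.

## 2 Elliptic matrices and their incomplete factorization

In this section $d\ge2$ and $N\ge3$. We write $|x|$ for the maximum norm on $\mathbb Z^d$, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. Submatrices are denoted by $X_{IJ}$, $X_{:,J}$, and $X_I=X_{II}$. For $f:\mathbb Z^d\to\mathbb R$, let $\mathcal E(f)$ be the sum of $(f(x)-f(y))^2$ over the lattice edges.

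### 2.1 A class of elliptic matrices

Suppose that each index $i$ of a symmetric $n\times n$ matrix $A$ has a site $x_i\in\{1,\dots,N\}^d$. For $u\in\mathbb R^n$ put $\rho_u(x)=\max\{|u_i|:x_i=x\}$, with $\rho_u(x)=0$ if no index has site $x$. We call $A$ *elliptic* with constants $m$ and $C_E$ if the following hold.

- **(E1)** Each site carries at most $m$ indices, $a_{ik}=0$ for $|x_i-x_k|>1$, and $\|A\|\le1$.
- **(E2)** $\mathcal E(\rho_u)\le C_E\,u^TAu$ for all $u$.

Unless stated otherwise, $C$ and $c$ are positive constants depending only on $d$, $m$, and $C_E$. By the discrete Friedrichs inequality, $A$ is positive definite and

$$
\ell:=\lambda_{\min}(A)^{-1/2}\in[1,CN].
\tag{2.1}
$$

### 2.2 Weak Galerkin matrices

Let $\Omega$ be a fixed bounded Lipschitz polytope with a shape regular, quasi-uniform mesh of maximal diameter $h$. A lowest-order WG function has a value $v_K$ on each element and $v_\sigma$ on each face, with $v_\sigma=0$ on $\partial\Omega$. Let $A_p$ be the scalar stiffness matrix and $A_1$ its componentwise vector version. We assume the standard equivalence

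$$
v^TA_pv\asymp h^{d-2}\sum_K\sum_{\sigma\subset\partial K}(v_\sigma-v_K)^2 .
\tag{2.2}
$$

On the square and cubic meshes of [10] it follows by scaling, since the local weak gradient vanishes only on constants. Let $M$ be the mass matrix of the element values, extended by zero to the faces when necessary. Put

$$
\epsilon=\frac{\mu}{\lambda+\mu},\qquad D=c_0M+\kappa\Delta t\,A_p,\qquad H=\frac{\mu}{\alpha^2}D+\epsilon M .
$$

**Lemma 2.1.** *After a symmetric diagonal scaling, $A_p$, $A_1$, and $H$ are elliptic with $N\le C/h$. The constants do not depend on $h$, $\Delta t$, or the parameters in (1.1).*

*Proof.* Tile space by cubes of side $3h$. The site of an unknown is the index of the cube containing the centroid of its element or face. Then (E1) holds for $A_p$ and $A_1$ after division by $Ch^{d-2}$.

Let $x,y$ be neighboring sites with $\rho_u(x)>\rho_u(y)$, and let $|u_i|=\rho_u(x)$. Follow a segment in general position from an element carrying $u_i$ to a point near the center of the cube $y$. It crosses a bounded number of elements, consecutive ones sharing a face. Either it ends in an element with site $y$, or it reaches a boundary face, where the value is zero. In both cases $\rho_u(x)-\rho_u(y)$ is bounded by a bounded number of nearby differences $|u_\sigma-u_K|$. Squaring, summing, and using (2.2) gives (E2).

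Up to a scalar factor, the form of $H$ is equivalent to

$$
\sum_{K,\sigma}(p_\sigma-p_K)^2+\gamma\sum_Kp_K^2,\qquad \gamma=\frac{h^2(c_0+\alpha^2\epsilon/\mu)}{\kappa\Delta t}.
$$

For $\gamma\le1$ the preceding argument applies. For $\gamma>1$, replacing $p_K$ by $\gamma^{-1/2}p_K$ makes the form equivalent to $\|p\|^2$. Then (E2) follows from $\mathcal E(\rho_p)\le4d\|p\|^2$. ∎

The same chain argument applies to Lagrange elements of fixed degree for any symmetric second-order system with bounded measurable coefficients that is coercive on $H_0^1$. Compressible elasticity is an example. The constants then depend on the ratio of the continuity and coercivity constants.

### 2.3 The algorithm and the ordering

For $k=1,\dots,n$, incomplete Cholesky factorization computes

$$
s_{ik}=a_{ik}-\sum_{r<k}\tilde l_{ir}\tilde l_{kr}\quad(i\ge k),\qquad \tilde l_{kk}=\sqrt{s_{kk}} .
\tag{2.3}
$$

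Each position $(i,k)$ with $i>k$ is either *kept*, with $\tilde l_{ik}=s_{ik}/\tilde l_{kk}$, or *discarded*, with $\tilde l_{ik}=0$. Diagonal positions are always kept. Thus

$$
\tilde A:=\tilde L\tilde L^T=A+E,
$$

where $E_{ik}=E_{ki}=-s_{ik}$ at discarded positions and $E$ is zero elsewhere.

A dropping rule *has tolerance* $\tau\in(0,1)$ if discarded entries satisfy $|s_{ik}|\le\tau$ and kept off-diagonal entries satisfy $|s_{ik}|\ge\tau^2$. The *plain rule* discards exactly the entries with $|s_{ik}|\le\tau$. The gap between $\tau^2$ and $\tau$ leaves room for thresholds scaled by a pivot or a column norm.

With $n_k$ the number of nonzeros in column $k$ of $\tilde L$, define the *fill* and the *work* by

$$
\mathsf F=\sum_kn_k,\qquad \mathsf W=\sum_kn_k^2 .
$$

Applying $\tilde A^{-1}$ takes $O(\mathsf F)$ operations. Evaluating (2.3) takes a number of operations of order $\mathsf W$, in addition to reading $A$. Arithmetic is exact throughout.

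We next define the *dyadic ordering*. The *level* of a site $x$ is the largest $j$ with $x\in2^j\mathbb Z^d$. Its *key* is the string of the last binary digits of the $d$ coordinates of $x/2^j$, followed by their next-to-last digits, and so on. Give the indices at each site distinct labels from $\{1,\dots,m\}$. Sort all indices by increasing level, then by label, and then lexicographically by key. This ordering depends only on the sites.

A *group of depth $p$* is a nonempty set consisting of all indices with a given level $j$, a given label, and given first $p$ key digits. It is an interval of the ordering and a union of at most two groups of depth $p+1$. Its indices have distinct sites, at mutual distance at least $2^{j+\lfloor p/d\rfloor}$.

## 3 Incomplete Cholesky preconditioning with nearly linear cost

In this section we prove the upper bounds. For $t\ge1$, let $\Phi_a(t)$ equal $1$ if $a<0$, $1+\log t$ if $a=0$, and $t^a$ if $a>0$.

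**Theorem 3.1.** *Let $A$ be elliptic and in the dyadic ordering. There is $C_*=C_*(d,m,C_E)$ such that the following holds for every dropping rule with tolerance*

$$
\tau\le\tau_0:=\begin{cases}N^{-C_*},&d\ge3,\\ \exp(-C_*\log^5N),&d=2.\end{cases}
$$

*The factorization does not break down, and*

$$
(1-\delta)A\le\tilde A\le(1+\delta)A,\qquad \delta=n\ell^2\tau\le\frac{\tau}{2\tau_0}.
\tag{3.1}
$$

*With $\Lambda=\log N\,\log(N/\tau)$,*

$$
\mathsf F\le CN^d\Lambda^d\,\Phi_{d-4}(\ell),\qquad
\mathsf W\le CN^d\Lambda^{2d}\,\Phi_{2d-6}(\ell).
\tag{3.2}
$$

For $d=3$ and $\tau=\tau_0$, this gives $\mathsf F=O(N^3\log^6N)$ and $\mathsf W=O(N^3\log^{13}N)$.

### 3.1 Decay of the exact factor

Let $A=LL^T$ be the exact factorization, so that $\|L\|\le1$. Let $U_j$ be the set of indices of level at most $j$. Put

$$
\ell_j=\min\{\ell,(2^{jd}g_j)^{1/2}\},\qquad l_*=\min_kl_{kk},
$$

where $g_j=j+1$ for $d=2$ and $g_j=1$ for $d\ge3$.

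**Lemma 3.1.** *We have $\lambda_{\min}(A_{U_j})\ge c\ell_j^{-2}$ and*

$$
|l_{ik}|\le C\ell_j^2\,e^{-c_1|x_i-x_k|/\ell_j}\qquad(k\in U_j)
\tag{3.3}
$$

*for a constant $c_1>0$. Moreover, $l_*\ge c$ for $d\ge3$ and $l_*\ge c/N$ for $d=2$.*

*Proof.* If $u$ is supported in $U_j$, then $\rho_u$ vanishes on $2^{j+1}\mathbb Z^d$. Tile $\mathbb Z^d$ by cubes of side $2^{j+1}$. Each contains a zero of $\rho_u$, so (A.1) and (E2) give

$$
\|u\|^2\le m\sum_x\rho_u(x)^2\le C2^{jd}g_j\,u^TAu .
$$

Together with (2.1), this is the eigenvalue bound.

Write $[k]=\{1,\dots,k\}$. Since $A_{:,[k]}=L_{:,[k]}L_{[k]}^T$ and $A_{[k]}^{-1}\mathbf e_k=l_{kk}^{-1}L_{[k]}^{-T}\mathbf e_k$, we have

$$
L_{:,k}=l_{kk}\,A_{:,[k]}A_{[k]}^{-1}\mathbf e_k .
$$

Now (3.3) follows from (E1) and (A.4), applied to $A_{[k]}$.

Finally, $l_{kk}^{-2}=(A_{[k]}^{-1})_{kk}\le\max_{u\ne0}u_k^2/u^TAu$. This is at most $\ell^2$ in every dimension, and at most $C$ for $d\ge3$ by (A.2) and (E2). ∎

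### 3.2 Nearly diagonal blocks

The order within each level matters only in the next lemma. For an interval $F$, let $L_F^-$ be the strictly lower triangular part of $L_F$. Eliminating nearly diagonal blocks is also central in [14], where diagonal dominance supplies them. Here we obtain them by Agmon's weighted energy method [1].

**Lemma 3.2.** *The indices can be partitioned into groups $F_1<\dots<F_J$ with $\|L^-_{F_b}\|\le l_*/8$, where $J\le C\log N$ for $d\ge3$ and $J\le C\log^4N$ for $d=2$.*

*Proof.* There are at most $m2^p(1+\log_2N)$ groups of depth $p$.

For $d=2$, take an even $p$ with $2^{p/2}$ between $C_1\log^{3/2}N$ and $2C_1\log^{3/2}N$. Two sites in a group of level $j$ are then at distance at least $cC_1\ell_j\log N$. By (3.3), $\|L_F^-\|\le CnN^{2-cC_1}\le l_*/8$ for a large constant $C_1$.

Now let $d\ge3$. Suppose a group $F$ of level $j$ and depth $p$ splits into groups $F'<F''$ of depth $p+1$. Put $U=[\max F]$ and $G=A_U^{-1}$. Then

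$$
G_F=(L_FL_F^T)^{-1},\qquad G_{F''}=(L_{F''}L_{F''}^T)^{-1}.
$$

The matrix $G_FL_F=L_F^{-T}$ is upper triangular. Its vanishing $(F'',F')$ block gives

$$
L_{F''F'}=-L_{F''}L_{F''}^T\,G_{F''F'}\,L_{F'} .
$$

Consequently

$$
\|L_F^-\|\le\max\{\|L_{F'}^-\|,\|L_{F''}^-\|\}+\|G_{F''F'}\| .
\tag{3.4}
$$

We claim that, for a constant $\zeta>0$,

$$
\|G_{F''F'}\|\le C2^{-\zeta q}\qquad\text{whenever }q=\lfloor p/d\rfloor\ge3 .
\tag{3.5}
$$

Put $r=2^{q-3}$ and $R=2^jr$. The cubes of radius $2R$ about the sites of $F$ are disjoint. Let $v$ be supported in $U\subset U_j$, and apply (A.3) to $\rho_v$ in each of these cubes. Since $r^{d-2}R^{-d}2^{jd}\le1$, Lemma 3.1 and (E2) give

$$
\sum_{k\in F}\ \sum_{|x-x_k|\le r}\frac{\rho_v(x)^2}{(1+|x-x_k|)^2}\le C\,v^TAv .
\tag{3.6}
$$

In particular, the restriction $v_F$ satisfies $\|v_F\|^2\le Cv^TAv$.

Let $t(x)$ be the distance from $x$ to the sites of $F''$. For $0<\zeta\le1$ define

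$$
w(x)=\max\Big\{1,\frac{r}{1+t(x)}\Big\}^{\zeta},\qquad w_i=w(x_i).
$$

Then $w_i=r^\zeta$ on $F''$ and $w_i=1$ on $F'$. If $|x-y|\le1$, then

$$
|w(x)-w(y)|\le C\zeta\,\frac{w(x)}{1+t(x)}\,\mathbf 1_{\{t(x)\le r\}} .
$$

Take $f$ supported in $F'$, extend $u=Gf$ by zero, and set $v_i=w_iu_i$. Using $2|u_iu_k|\le u_i^2+u_k^2$, (E1), and (3.6), we get

$$
v^TAv=\sum_iw_i^2u_i(Au)_i-\frac12\sum_{i,k}a_{ik}(w_i-w_k)^2u_iu_k
\le f^Tv+C\zeta^2\,v^TAv .
$$

The last constant does not depend on $\zeta$, so we can fix $\zeta$ with $C\zeta^2\le\frac12$. Then $v^TAv\le2\|f\|\,\|v_F\|$, and hence $\|v_F\|\le C\|f\|$. Since $v_{F''}=r^\zeta G_{F''F'}f_{F'}$, this proves (3.5).

Groups of large depth are singletons. Iterating (3.4) therefore gives

$$
\|L_F^-\|\le C\sum_{p'\ge p}2^{-\zeta\lfloor p'/d\rfloor}
$$

for every group of depth $p\ge3d$. As $l_*\ge c$, a constant depth $p$ suffices. ∎

We also need these bounds with exponential weights. Fix a coordinate $\nu\in\{1,\dots,d\}$. For a matrix $X$ whose rows and columns are indexed by unknowns, let $X^\theta$ have entries $X_{ik}e^{\theta(x_i-x_k)_\nu}$.

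**Lemma 3.3.** *There is $\theta_j=c/(\ell_j\log N)\le c_1/(2\ell_j)$ such that, for $|\theta|\le\theta_j$ and $F_b\subset U_j$,*

$$
\|(L_{:,U_j})^\theta\|\le2,\qquad \|(L_{F_b}^-)^\theta\|\le l_*/4 .
$$

*Proof.* Let $X$ be either matrix and put $\theta_*=c_1/(2\ell_j)$. By (3.3), $\|X^{\pm\theta_*}\|\le N^C$. The function $\theta\mapsto X^\theta$ is entire, and its norm depends only on $\operatorname{Re}\theta$. The three lines theorem gives

$$
\|X^{\pm t\theta_*}\|\le\|X\|^{1-t}N^{Ct}\qquad(0\le t\le1).
$$

Take $t\le c/\log N$, and use $\|L\|\le1$, Lemma 3.2, and $l_*\ge c/N$. ∎

### 3.3 Stability under dropping

The next proposition says that the error caused by dropping is itself exponentially localized, whichever small entries are discarded.

**Proposition 3.1.** *Suppose that only entries with $|s_{ik}|\le\tau\le\tau_0$ are discarded, and that $C_*$ is large enough. Then no breakdown occurs, (3.1) holds, and*

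$$
|\tilde l_{ik}-l_{ik}|\le e^{-\theta_j|x_i-x_k|}\qquad(k\in U_j).
\tag{3.7}
$$

*Proof.* *Step 1: an unweighted bound.* Since $n\ell^2\le CN^{d+2}$, we may assume $n\ell^2\tau_0\le\frac12$. The first $k-1$ steps and the pivot $s_{kk}$ are those of exact factorization of $A+E'$, where $E'$ holds the entries discarded so far. As $\|E'\|_F\le n\tau\le\lambda_{\min}(A)/2$, the pivot is positive. The bound $\|E\|_F\le n\tau$ also gives (3.1).

Put $\Delta=\tilde L-L$. We use the usual perturbation argument (cf. [23]). If $L(t)$ is the Cholesky factor of $A+tE$, then $X=L(t)^{-1}L'(t)$ is lower triangular and

$$
X+X^T=L(t)^{-1}EL(t)^{-T}.
$$

Hence $\|X\|_F\le\sqrt2\,\delta$. Since $\|L(t)\|^2\le\frac32$, integration gives $\|\Delta\|_F\le2\delta$.

*Step 2: discarded positions.* Fix $j$, $\nu$, and $0\le\theta\le\theta_j$. Write $U=U_j$ and define

$$
[\![X]\!]=\max\{\|X^\theta\|_F,\|X^{-\theta}\|_F\}.
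$$

This norm does not increase when entries are set to zero. Because $(XY^T)^\theta=X^\theta(Y^{-\theta})^T$, we have

$$
[\![XY^T]\!]=[\![YX^T]\!]\le[\![X]\!]\max_\pm\|Y^{\pm\theta}\|\le[\![X]\!]\,[\![Y]\!].
\tag{3.8}
$$

At a discarded position, $\Delta_{ik}=-l_{ik}$. This entry is bounded both by $2\delta$ and by (3.3), and hence by their geometric mean. Since $\theta\le c_1/(2\ell_j)$, the part of $\Delta_{:,U}$ at discarded positions has $[\![\cdot]\!]$-norm at most

$$
\eta:=CnN\delta^{1/2}.
$$

*Step 3: kept positions.* At a kept position $E_{ik}=0$, that is,

$$
(\Delta L^T+L\Delta^T+\Delta\Delta^T)_{ik}=0 .
\tag{3.9}
$$

Put $Z=[\![\Delta_{:,U}]\!]$, $Z_0=0$, and $Z_b=[\![\Delta_{:,F_1\cup\dots\cup F_b}]\!]$. Fix $F=F_b\subset U$, and let $V$ and $F^+$ be the sets of indices before and after $F$. The columns $F$ of the matrix in (3.9) are

$$
\Delta_{:,F}L_F^T+L_{:,F}\Delta_F^T+Y,\qquad
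Y=\Delta_{:,V}L_{FV}^T+L_{:,V}\Delta_{FV}^T+\Delta_{:,U}\Delta_{FU}^T .
$$

By (3.8) and Lemma 3.3, $[\![Y]\!]\le4Z_{b-1}+Z^2$.

Split $L_F$ into its diagonal and $L_F^-$. For $i\ge k$ in $F$, the diagonal part contributes $l_{kk}\Delta_{ik}$ to (3.9), or twice this if $i=k$. At kept positions it follows that

$$
l_*|\Delta_{ik}|\le\big|\big(\Delta_F(L_F^-)^T+L_F^-\Delta_F^T+Y\big)_{ik}\big| .
$$

Taking norms and adding the discarded positions gives

$$
l_*[\![\Delta_F]\!]\le\tfrac12l_*[\![\Delta_F]\!]+[\![Y]\!]+\eta .
$$

For $i\in F^+$ and $k\in F$, (3.9) reads

$$
-l_{kk}\Delta_{ik}=\big(\Delta_{F^+F}(L_F^-)^T+L_{F^+F}\Delta_F^T+Y\big)_{ik}.
$$

In the same way,

$$
l_*[\![\Delta_{F^+F}]\!]\le\tfrac14l_*[\![\Delta_{F^+F}]\!]+2[\![\Delta_F]\!]+[\![Y]\!]+\eta .
$$

Since $l_*\le1$, these two inequalities imply $[\![\Delta_{:,F}]\!]\le9l_*^{-2}([\![Y]\!]+\eta)$. Therefore

$$
Z_b\le37l_*^{-2}(Z_{b-1}+Z^2+\eta),
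$$

and induction over the groups in $U$ yields

$$
Z\le\Gamma(Z^2+\eta),\qquad \Gamma=2(37l_*^{-2})^J .
\tag{3.10}
$$

*Step 4: continuation in $\theta$.* By Lemmas 3.1 and 3.2, $\Gamma\le N^C$ for $d\ge3$ and $\Gamma\le\exp(C\log^5N)$ for $d=2$. For large $C_*$ we thus have $\eta\le1/(8\Gamma^2)$ and $2\delta<1/(2\Gamma)$.

The first inequality and (3.10) exclude the value $Z=1/(2\Gamma)$ for every $\theta\in[0,\theta_j]$. The second gives $Z<1/(2\Gamma)$ at $\theta=0$. The matrix $\Delta$ is fixed and $Z$ is continuous in $\theta$, so $Z<1$ at $\theta=\theta_j$. Choosing $\nu$ with $|(x_i-x_k)_\nu|=|x_i-x_k|$ gives (3.7). ∎

### 3.4 Fill and work

*Proof of Theorem 3.1.* It remains to prove (3.2). Let $k$ have level $j$, and let $(i,k)$ be kept, with $i>k$. Since $\tilde l_{kk}\le1$, (3.3) and (3.7) give

$$
\tau^2\le|\tilde l_{ik}|\le CN^2e^{-\theta_j|x_i-x_k|}.
$$

Hence $|x_i-x_k|\le C\ell_j\Lambda$. Also $x_i\in2^j\mathbb Z^d$, so

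$$
n_k\le C(1+2^{-j}\ell_j\Lambda)^d .
$$

There are at most $mN^d2^{-jd}$ columns of level $j$. For $e=1,2$ we obtain

$$
\sum_kn_k^e\le CN^d\Lambda^{ed}\Big(1+\sum_{j\ge0}\ell_j^{ed}\,2^{-(e+1)jd}\Big).
$$

For $d=2$ the terms of the last sum are at most $(j+1)^e4^{-j}$.

For $d\ge3$ put $t=2^{jd}$. The terms equal $t^{(ed-2e-2)/2}$ while $t\le\ell^2$, and they decrease geometrically afterwards. The sum is therefore at most $C\Phi_{ed-2e-2}(\ell)$, which proves (3.2). ∎

### 3.5 Random orderings for Stieltjes matrices

Under a sign condition, no special ordering is needed and the tolerance is explicit, also for $d=2$.

**Proposition 3.2.** *Let $A$ be elliptic with $m=1$ and $a_{ik}\le0$ for $i\ne k$. Use a uniformly random ordering and a rule with tolerance $\tau\le1/(2n\ell^2)$. Then no breakdown occurs and $(1-\delta)A\le\tilde A\le(1+\delta)A$ with $\delta=n\ell^2\tau$. With probability at least $1-1/N$, (3.2) holds with an additional factor $\log^3N$.*

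*Proof.* Step 1 of Proposition 3.1 gives the first assertions. Induction in (2.3) shows that $\tilde l_{kk}\ge l_{kk}$ and $l_{ik}\le\tilde l_{ik}\le0$ for $i>k$ (cf. [16]). So it suffices to count the entries of $L$ of modulus at least $\tau^2$.

Give the sites independent uniform marks $\xi_x\in(0,1)$, and eliminate by decreasing mark. Let level $j$ now mean $2^{-(j+1)d}<\xi_x\le2^{-jd}$, except that the last level $j=\lceil\log_2N\rceil$ takes all remaining sites. For each $j$, tile $\mathbb Z^d$ by cubes of side $\lceil C2^j(\log N)^{1/d}\rceil$.

By Chernoff's inequality and a union bound, the following holds for all $j$ with probability at least $1-1/N$. Every tile meeting $\{1,\dots,N\}^d$ contains a site with $\xi_x\le2^{-(j+1)d}$, and at most $C\log N$ sites with $\xi_x\le2^{-jd}$.

The proof of Lemma 3.1 then gives (3.3) with $\ell_j$ replaced by $C\ell_j\log N$. For the last level this follows from (2.1) alone. Kept entries again lie within distance $C\ell_j\Lambda$. In the count of Section 3.4, both $n_k$ and the number of columns of level $j$ gain a factor $C\log N$. ∎

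## 4 Lower bounds for all orderings and dropping rules

In this section $d\ge3$, $n=N^d$, and constants depend only on $d$. Let $P_0$ be the adjacency matrix of the grid $\{1,\dots,N\}^d$ divided by $2d$, and put

$$
A(\vartheta)=I-\vartheta P_0,\qquad 0<\vartheta\le1 .
$$

Thus $A(1)$ is the scaled Dirichlet Laplacian, and $\vartheta<1$ adds a reaction term or a diagonal shift. The matrices $A(\vartheta)/2$ are elliptic, uniformly in $\vartheta$.

We precondition $A=A(\vartheta_0)$ by an incomplete factorization $\tilde A$ of $A(\vartheta)$, where $\vartheta$ may differ from $\vartheta_0$. The ordering and the discarded positions are arbitrary, and vertices are identified with their places in the ordering.

### 4.1 Incomplete factorization and walks

Put $P=\vartheta P_0$. The *weight* of a walk is the product of the entries of $P$ along it. A *bridge* is a walk with distinct endpoints whose interior vertices are smaller than both endpoints. Bridges are the walk version of the fill paths of Rose et al. [20].

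A bridge between $i$ and $k<i$ is *bad* if $(i,k)$ is discarded. A walk is *clean* if none of its contiguous subwalks is a bad bridge. A *$k$-loop* is a walk of positive length from $k$ to $k$ whose interior vertices are smaller than $k$.

**Lemma 4.1.** *No breakdown occurs. For $i>k$, $-s_{ik}$ is the total weight of the bridges from $i$ to $k$ that contain no bad bridge as a proper subwalk. Moreover, $1-s_{kk}$ is the total weight of the clean $k$-loops.*

*Proof.* We use induction on $k$. A bridge or loop with largest interior vertex $r$ splits uniquely, at its visits to $r$, into a bridge to $r$, some $r$-loops, and a bridge from $r$.

Any bridge that is a proper subwalk lies within one of these pieces. Indeed, if it had $r$ in its interior, both its endpoints would exceed $r$, and it would be the whole walk.

The asserted weights therefore equal

$$
P_{ik}+\sum_r(-s_{ir})\Big(\sum_{t\ge0}(1-s_{rr})^t\Big)(-s_{kr}),
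$$

where $r<k$ runs over the vertices with $(i,r)$ and $(k,r)$ kept. By (2.3), this is $-s_{ik}$ for $i>k$ and $1-s_{kk}$ for $i=k$. Since $\|P\|<1$, the total weight of all walks is finite. Hence the $k$-loops have total weight less than one, and $s_{kk}>0$. ∎

Thus $E_{ik}\ge0$ is the total weight of the *minimal* bad bridges from $i$ to $k$. Also, a clean bridge between $k$ and $i>k$ forces $\tilde l_{ik}\ne0$.

### 4.2 The bounds

**Theorem 4.1.** *Let $\mathcal K$ be the ratio of the extreme eigenvalues of $\tilde A^{-1}A$, and put $\ell_{\mathcal K}=\max\{1,(\mathcal K\lambda_{\min}(A))^{-1/2}\}$. For every ordering and every set of discarded positions,*

$$
\mathsf F\ge cn\max\{1,\ell_{\mathcal K}^{\,d-4}\},\qquad
\mathsf W\ge cn\,\Phi_{2d-6}(\ell_{\mathcal K}),\qquad
\max_kn_k\ge c\,\ell_{\mathcal K}^{\,d-2}.
\tag{4.1}
$$

*Proof.* We show that, for every integer $1\le T\le c/(\mathcal K\lambda_{\min}(A))$,

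$$
\sum_{k:\ n_k\ge cT^{d/2-1}}n_k\ \ge\ c\,nT^{d/2-2}.
\tag{4.2}
$$

*Step 1: a random walk of length $3T$ is usually clean.* Let

$$
\varphi(x)=\Big(\frac2{N+1}\Big)^{d/2}\prod_{\nu=1}^d\sin\frac{\pi x_\nu}{N+1}.
$$

This is the normalized lowest eigenvector of every $A(\vartheta)$, and $\varphi^2\le2^d/n$. Write $\omega=\lambda_{\min}(A(\vartheta))$. The matrices $\tilde A$ and $A$ have the same diagonal, so $\lambda_{\max}(\tilde A^{-1}A)\ge1$. Hence $\tilde A\le\mathcal KA$, and

$$
\omega+\varphi^TE\varphi=\varphi^T\tilde A\varphi\le\mathcal K\lambda_{\min}(A)\le c/T .
\tag{4.3}
$$

Let $(X_t)_{t\in\mathbb Z}$ be the stationary Markov chain with transition probabilities $P_{xy}\varphi(y)/((1-\omega)\varphi(x))$. It is reversible, with invariant law $\varphi^2$. Starting at a given time, it follows a given walk of length $t$ from $x$ to $y$ with probability

$$
\varphi(x)\varphi(y)(1-\omega)^{-t}\times\text{weight}.
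$$

By (4.3), $(1-\omega)^{-3T}\le2$ when $c$ is small. A walk that is not clean contains a minimal bad bridge. Summing over the starting time of that bridge gives

$$
\mathbb P\big(X|_{[-T,2T]}\text{ is not clean}\big)\le6T\varphi^TE\varphi\le\tfrac1{64}.
\tag{4.4}
$$

*Step 2: every ordering has valleys.* Let $m_r$ be the largest vertex visited during $[rT,(r+1)T]$. By reversibility, $\mathbb P(m_0\le m_1)\ge\frac12$. Given $X_0$, the past and the future are independent and identically distributed. Therefore

$$
\mathbb P(m_0\le m_1,\ m_{-1}\le m_{-2})=\mathbb E\big[\mathbb P(m_0\le m_1\mid X_0)^2\big]\ge\tfrac14 .
$$

On this event, either $m_0\le\min\{m_{-1},m_1\}$ or $m_{-1}\le\min\{m_{-2},m_0\}$. By stationarity these two events have the same probability, which is thus at least $\frac18$. The reflection $t\mapsto T-t$ now gives

$$
\mathbb P(m_0\le m_{-1}\le m_1)\ge\tfrac1{16}.
\tag{4.5}
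$$

*Step 3: crossing a valley requires a nonzero.* Put $Y=m_{-1}$, which is determined by the past up to time $0$. Suppose that the event in (4.5) occurs and that $X|_{[-T,2T]}$ is clean. We claim that during $[T,2T]$ the chain visits the support of column $Y$ of $\tilde L$.

If $m_1=Y$, it visits $Y$ itself. Otherwise, let $b$ be the first time after $-T$ with $X_b>Y$, so that $b\in(T,2T]$. Let $a$ be the last time before $b$ with $X_a=Y$. Then $X|_{[a,b]}$ is a clean bridge, and $\tilde l_{X_b,Y}\ne0$. This proves the claim.

*Step 4: a short column is rarely hit.* Simple random walk satisfies $(P^t)_{xz}\le Ct^{-d/2}$ [13]. If $\varphi(x)^2\ge1/(64n)$, it follows that

$$
\mathbb P(X_t=z\mid X_0=x)\le CT^{-d/2}\qquad(T\le t\le2T).
$$

The probability that $\varphi(X_0)^2<1/(64n)$ is at most $\frac1{64}$. Condition on the past and use (4.4), (4.5), and Step 3. This gives

$$
\tfrac1{32}\le\mathbb E\min\{1,C_2n_YT^{1-d/2}\}
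\le\tfrac1{64}+C_2T^{1-d/2}\sum_{k:\ 64C_2n_k\ge T^{d/2-1}}n_k\,\mathbb P(Y=k).
$$

Since $\mathbb P(Y=k)\le(T+1)\varphi(k)^2\le CT/n$, we obtain (4.2).

*Step 5: conclusion.* If no admissible $T$ exists, then $\ell_{\mathcal K}\le C$ and (4.1) follows from $n_k\ge1$. Otherwise take $T\asymp\ell_{\mathcal K}^2$ in (4.2). This gives the bounds on $\mathsf F$ and $\max_kn_k$, and $\mathsf W\ge cnT^{d-3}$.

For $d=3$, multiply (4.2) by $T^{1/2}$ and sum over the admissible $T=1,4,16,\dots$. Each right-hand side equals $cn$, while the left-hand sides add up to at most $C\sum_kn_k^2$. This gives the logarithm. ∎

The upper and lower bounds agree along the whole tradeoff between cost and condition number.

**Corollary 4.1.** *Let $A=A(1)$, $d\ge3$, $\mathcal K_0\ge4$, and $t=\max\{1,N/\sqrt{\mathcal K_0}\}$. Among all incomplete factorizations of the matrices $A(\vartheta)$ with $\mathcal K\le\mathcal K_0$, the least fill and the least work are*

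$$
n\max\{1,t^{d-4}\}\qquad\text{and}\qquad nt^{2d-6},
$$

*up to powers of $\log N$. For fixed $\mathcal K_0$ these orders are attained without a shift.*

*Proof.* The lower bounds are (4.1), since $\lambda_{\min}(A)\asymp N^{-2}$.

For the upper bounds, choose $\vartheta$ with $(1-\vartheta)/\vartheta=\mathcal K_0\lambda_{\min}(A)/4$. As $A(\vartheta)=(1-\vartheta)I+\vartheta A$, the condition number of $A(\vartheta)^{-1}A$ is at most $1+\mathcal K_0/4$, and $\lambda_{\min}(A(\vartheta))\ge ct^{-2}$. Apply Theorem 3.1 to $A(\vartheta)/2$ with $\tau=\tau_0/2$. Then $\delta\le\frac14$ and $\mathcal K\le2+\mathcal K_0/2\le\mathcal K_0$. For fixed $\mathcal K_0$, apply it to $A/2$ instead. ∎

**Corollary 4.2.** *For $d\ge3$, the plain rule with tolerance $\tau$ gives, in every ordering,*

$$
\mathcal K\ge c\,\tau^{2/(d-2)}/\lambda_{\min}(A).
$$

*Proof.* The bridges from $k$ to larger vertices are mutually exclusive ways for a substochastic walk to first exceed $k$. By Lemma 4.1, $\sum_{i>k}|s_{ik}|\le1$, so $n_k\le1+1/\tau$. Now use the last bound in (4.1). ∎

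For the three-dimensional Laplacian this says $\mathcal K\ge c\tau^2N^2$. A polynomially small tolerance, as in Theorem 3.1, is therefore necessary.

For the finite difference analogue of $H$ on fine meshes,

$$
\lambda_{\min}(A)\asymp h^2\Big(1+\frac{c_0+\alpha^2\epsilon/\mu}{\kappa\Delta t}\Big).
$$

A small time step delays the onset of the bound. At fixed parameters and tolerance, however, the condition number of this block eventually grows at least like $h^{-2}$.

## 5 Three-field preconditioning with an incomplete leading block

In this section we apply Theorem 3.1 to the three-field WG system of [10], for $d=2,3$ and under the assumptions of Section 2.2. Its unknowns are the displacement and $y=(p,\xi)$, where $p$ is the scaled fluid pressure and $\xi$ is a piecewise constant total pressure. Its matrix is

$$
\mathcal A=\begin{bmatrix}A_1&\mathcal B^T\\ \mathcal B&-\mathcal D\end{bmatrix},\qquad
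\mathcal B=\begin{bmatrix}0\\-B^\circ\end{bmatrix},\qquad
y^T\mathcal Dy=\frac{\mu}{\alpha^2}p^TDp+\epsilon\|p^\circ+\xi\|_M^2 .
$$

Here $B^\circ$ is the weak divergence matrix and $p^\circ$ holds the element values of $p$. We use the inf-sup bounds from [10, Section 3.2]: with $\bar\xi$ the mean of $\xi$ and $\beta>0$ independent of $h$,

$$
\beta^2\|\xi-\bar\xi\|_M^2\le\xi^TB^\circ A_1^{-1}(B^\circ)^T\xi\le d\|\xi\|_M^2 .
\tag{5.1}
$$

Let $\hat A$ and $\hat H$ be incomplete factorizations of $A_1$ and $H$ satisfying (3.1), with the scalings of Lemma 2.1 undone. Define

$$
\mathcal P=\begin{bmatrix}\hat A&\mathcal B^T\\0&-\hat S\end{bmatrix},\qquad \hat S=\operatorname{diag}(\hat H,M).
$$

This is the preconditioner $\mathcal P_{3,DLU}$ of [10] with the leading block also made incomplete. Let $\|\cdot\|_*$ be the norm generated by $\operatorname{diag}(\hat A,\hat S)$.

**Theorem 5.1.** *There are $\delta_0>0$, $\varrho<1$, and $C$, depending only on $\Omega$, $\beta$, and the mesh regularity, with the following property. If $\delta\le\delta_0$, the residuals of unrestarted GMRES for $\mathcal P^{-1}\mathcal A$ in the norm $\|\cdot\|_*$ satisfy*

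$$
\|r_k\|_*\le C\gamma_0^{-1}\varrho^k\|r_0\|_*,\qquad
\gamma_0=\min\{\epsilon,\ \mu(c_0+\kappa\Delta t)/\alpha^2\}.
$$

*With the dyadic ordering and $\tau=\delta_0\tau_0$, setting up and applying $\mathcal P^{-1}$ cost $O(n\,\mathrm{polylog}\,n)$ operations, uniformly in the parameters.*

*Proof.* The cost follows from Lemma 2.1 and Theorem 3.1. For the convergence we adapt the cluster-and-outlier argument of Campbell et al. [2].

Let $S_3=\mathcal D+\mathcal BA_1^{-1}\mathcal B^T$, and write $\mathfrak s=y^TS_3y$ and $\mathfrak m=p^THp+\|\xi\|_M^2$. By (5.1), $\mathfrak s\le(d+2)\mathfrak m$. On the hyperplane $\bar\xi=0$,

$$
\mathfrak m\le\frac{\mu}{\alpha^2}p^TDp+2\epsilon\|p^\circ+\xi\|_M^2+3\|\xi\|_M^2\le C\mathfrak s .
$$

By (2.1) and Lemma 2.1, $p^TA_pp\ge c\|p^\circ\|_M^2$. Hence, for all $y$, both $\gamma_0\|p^\circ\|_M^2$ and $\gamma_0\|p^\circ+\xi\|_M^2$ are at most $C\mathfrak s$. It follows that $\gamma_0\mathfrak m\le C\mathfrak s$.

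Change coordinates by congruence so that $\hat A=I$ and $\hat S=I$. Then $\|A_1-I\|\le2\delta$ and $\|\mathcal B\|+\|\mathcal D\|\le C$. The symmetric matrix $S=\mathcal D+\mathcal B\mathcal B^T$ is spectrally equivalent to $S_3$. So there are constants $0<a_0\le1\le a_1$ such that its spectrum lies in $[c\gamma_0,a_1]$, with at most one eigenvalue below $a_0$. Block factorization of $\mathcal A$ also shows that $\mathcal T=\mathcal P^{-1}\mathcal A$ satisfies $\|\mathcal T^{-1}\|\le C/\gamma_0$.

Replacing $A_1$ by $I$ in $\mathcal A$ changes $\mathcal T$ by $O(\delta)$ into

$$
\mathcal T_0=\Xi^{-1}\begin{bmatrix}I&0\\-\mathcal B&S\end{bmatrix}\Xi,\qquad
\Xi=\begin{bmatrix}I&\mathcal B^T\\0&I\end{bmatrix}.
$$

Choose $a'\in\{a_0/4,3a_0/4\}$ at distance at least $a_0/4$ from $\lambda_{\min}(S)$. The circle $|z-a_1|=a_1-a'$ stays at distance at least $a_0/4$ from $1$ and from the spectrum of $S$. Thus the resolvent of $\mathcal T_0$ is bounded by a constant on this circle.

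For small $\delta_0$ the same is true of every matrix on the segment from $\mathcal T_0$ to $\mathcal T$. Hence $\mathcal T$ has at most one eigenvalue $z_1$ outside the circle, counted with algebraic multiplicity. If it exists, it is real and $|z_1|\ge c\gamma_0$.

Take $q(z)=(1-z/z_1)(1-z/a_1)^{k-1}$, omitting the first factor if $z_1$ does not exist. Since $q(z_1)=0$, the matrix $q(\mathcal T)$ equals its Cauchy integral over the circle. This gives $\|q(\mathcal T)\|\le C\gamma_0^{-1}\varrho^{k}$ with $\varrho=1-a_0/(4a_1)$. The minimization property of GMRES completes the proof. ∎

The factor $\gamma_0^{-1}$ comes from the outlier and adds $O(1+\log(1/\gamma_0))$ iterations. A regularization aimed at removing this outlier is studied in [11].

## 6 Conclusions

We have determined, up to logarithms, the cost of making incomplete Cholesky factorization mesh independent. For elliptic matrices in two and three dimensions, the dyadic ordering and a single small tolerance give nearly linear fill and work. For the finite difference Laplacian, no ordering or dropping rule gives nearly linear work when $d\ge4$, or nearly linear fill when $d\ge5$. For poroelasticity, the leading block of the three-field preconditioner need not be inverted exactly.

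Several restrictions should be noted.

- The results are asymptotic and assume exact arithmetic. We have not optimized the constants or the powers of the logarithm, and we report no computations.
- For $d=2$ without a sign condition, our proof needs a quasi-polynomially small tolerance.
- The constants depend on $C_E$. They are not uniform in the coefficient contrast, nor for the primal elasticity matrix as $\lambda\to\infty$. This is why Section 5 factorizes the blocks of the three-field form.
- The lower bounds concern the finite difference matrices and the algorithm (2.3). They do not apply to methods that reweight kept entries or lump discarded ones onto the diagonal.

## Appendix A Lattice inequalities and decay of inverses

For a lattice cube $Q$, let $\mathcal E_Q$ be the part of $\mathcal E$ coming from edges in $Q$. If $Q$ has side $s\ge2$, the bounds on effective resistance in a box [15, Chapter 2] give

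$$
|f(x)-f(z)|^2\le C\,\mathcal E_Q(f)\times\begin{cases}\log s,&d=2,\\1,&d\ge3,\end{cases}\qquad x,z\in Q .
\tag{A.1}
$$

For $d\ge3$ and finitely supported $f$, the lattice Hardy inequality [21] states that

$$
\sum_x\frac{f(x)^2}{(1+|x-z|)^2}\le C\,\mathcal E(f),\qquad z\in\mathbb Z^d .
\tag{A.2}
$$

**Lemma A.1.** *Let $d\ge3$, let $1\le r\le R$ be integers, and let $Q=\{x:|x-z|\le2R\}$. Then*

$$
\sum_{|x-z|\le r}\frac{f(x)^2}{(1+|x-z|)^2}\le C\Big(\mathcal E_Q(f)+r^{d-2}R^{-d}\sum_Qf^2\Big).
\tag{A.3}
$$

*Proof.* Let $\bar f$ be the mean of $f$ on $Q$. Let $\chi$ be a $1/R$-Lipschitz cutoff equal to $1$ for $|x-z|\le R$ and to $0$ for $|x-z|\ge2R$. The Poincaré inequality on $Q$ gives $\mathcal E(\chi(f-\bar f))\le C\mathcal E_Q(f)$. Apply (A.2) to $\chi(f-\bar f)$. The mean contributes at most $Cr^{d-2}\bar f^2\le Cr^{d-2}R^{-d}\sum_Qf^2$. ∎

Finally, let $X$ be symmetric with $\omega I\le X\le I$, $\omega>0$, and $X_{ik}=0$ for $|x_i-x_k|>1$. The estimate of Demko, Moss, and Smith [6], obtained by polynomial approximation of $1/t$ on $[\omega,1]$, gives

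$$
|(X^{-1})_{ik}|\le C\omega^{-1}e^{-c\sqrt\omega\,|x_i-x_k|}
\tag{A.4}
$$

with absolute constants. See [5] for the related method of exponential weights, which we use in Section 3.

## References

1. S. Agmon, *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*, Princeton University Press, 1982.
2. S. L. Campbell, I. C. F. Ipsen, C. T. Kelley, and C. D. Meyer, GMRES and the minimal polynomial, *BIT* 36 (1996).
3. J. Chen, F. Schäfer, J. Huang, and M. Desbrun, Multiscale Cholesky preconditioning for ill-conditioned problems, *ACM Trans. Graph.* 40 (2021).
4. Y. Chen and T. Y. Hou, Multiscale elliptic PDE upscaling and function approximation via subsampled data, *Multiscale Model. Simul.* 20 (2022).
5. J. M. Combes and L. Thomas, Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators, *Comm. Math. Phys.* 34 (1973).
6. S. Demko, W. F. Moss, and P. W. Smith, Decay rates for inverses of band matrices, *Math. Comp.* 43 (1984).
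7. A. George, Nested dissection of a regular finite element mesh, *SIAM J. Numer. Anal.* 10 (1973).
8. I. Gustafsson, A class of first order factorization methods, *BIT* 18 (1978).
9. A. J. Hoffman, M. S. Martin, and D. J. Rose, Complexity bounds for regular finite difference and finite element grids, *SIAM J. Numer. Anal.* 10 (1973).
10. W. Huang and Z. Wang, Efficient parameter-robust preconditioners for linear poroelasticity and elasticity in the primal formulation, arXiv:2506.21361.
11. W. Huang and Z. Wang, An inherent regularization approach to parameter-free preconditioning for nearly incompressible linear poroelasticity, arXiv:2507.22334.
12. R. Kyng and S. Sachdeva, Approximate Gaussian elimination for Laplacians: fast, sparse, and simple, *Proc. FOCS*, 2016.
13. G. F. Lawler and V. Limic, *Random Walk: A Modern Introduction*, Cambridge University Press, 2010.
14. Y. T. Lee, R. Peng, and D. A. Spielman, Sparsified Cholesky solvers for SDD linear systems, arXiv:1506.08204.
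15. R. Lyons and Y. Peres, *Probability on Trees and Networks*, Cambridge University Press, 2016.
16. J. A. Meijerink and H. A. van der Vorst, An iterative solution method for linear systems of which the coefficient matrix is a symmetric M-matrix, *Math. Comp.* 31 (1977).
17. Y. Notay and Z. Ould Amar, A nearly optimal preconditioning based on recursive red–black orderings, *Numer. Linear Algebra Appl.* 4 (1997).
18. A. van der Ploeg, E. F. F. Botta, and F. W. Wubs, Nested grids ILU-decomposition (NGILU), *J. Comput. Appl. Math.* 66 (1996).
19. J. Rauch and M. Taylor, Potential and scattering theory on wildly perturbed domains, *J. Funct. Anal.* 18 (1975).
20. D. J. Rose, R. E. Tarjan, and G. S. Lueker, Algorithmic aspects of vertex elimination on graphs, *SIAM J. Comput.* 5 (1976).
21. G. Rozenblum and M. Solomyak, On the spectral estimates for the Schrödinger operator on $\mathbb Z^d$, $d\ge3$, *J. Math. Sci.* 159 (2009).
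22. F. Schäfer, T. J. Sullivan, and H. Owhadi, Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity, *Multiscale Model. Simul.* 19 (2021); arXiv:1706.02205.
23. J.-G. Sun, Perturbation bounds for the Cholesky and QR factorizations, *BIT* 31 (1991).
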